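# Agnostic active learning with optimal dependence on the disagreement coefficient

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a selective sampling algorithm for any hypothesis class of VC dimension $d$ and any data distribution. Let $\nu$ be the best error in the class, $\varepsilon$ the target excess error, and $\theta\ge2$ a bound on the disagreement coefficient. At constant confidence, and apart from a term that does not involve $d$, the algorithm requests

$$O\!\left(d\left(\frac{\nu^2}{\varepsilon^2}+\theta\,\frac{\nu+\varepsilon}{\varepsilon}+\frac{\theta}{\log\theta}\log\frac1\varepsilon\right)\right)$$

labels, without knowing $\nu$ or $\theta$. We prove that each of the three terms is necessary up to an absolute constant. In particular, the right coefficient of $d\log(1/\varepsilon)$ is sublinear in $\theta$. We also obtain the distribution-free bound $O((d+\log(1/\delta))(\nu^2/\varepsilon^2+1/\varepsilon))$ at confidence $1-\delta$, with no further logarithmic factors.

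## Introduction

An active learner sees unlabeled points for free and chooses which labels to buy. The most widely used measure of how much this choice can save is the disagreement coefficient $\theta$. The first analysis in terms of $\theta$ was quadratic in it (Hanneke, 2007). Dasgupta, Hsu, and Monteleoni (2007, Theorem 2) made the dependence linear. On a stream of length $m=\tilde O(d(\nu+\varepsilon)/\varepsilon^2)$, their algorithm reaches error $\nu+\varepsilon$ with

$$O\big(\theta\,(\nu m+d\log^2m+\log(1/\delta)\log m)\big)$$

labels. Hanneke (2025) later showed that the term of order $d\nu^2/\varepsilon^2$ needs no factor of $\theta$. Two questions remain.

1. What is the exact order of the terms that do involve $\theta$? These dominate whenever $\nu\le\theta\varepsilon$, and the known upper bounds on them carry extra logarithmic factors.
2. Is the familiar product $\theta d\log(1/\varepsilon)$ necessary, even for separable data?

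We answer both. Write

$$d_\delta=d+\ln\frac1\delta,\qquad R=\frac{\nu+\varepsilon}{\varepsilon},\qquad K=\max\Big\{1,\ \ln\frac1{\theta(\nu+\varepsilon)}\Big\}.$$

The number of labels requested by our algorithm is at most a constant times

$$\Lambda=d_\delta\,(R^2+\theta R)+\theta K\Big(\frac d{\ln\theta}+\ln\frac K\delta\Big) \tag{1}$$

(Theorem 2). When $d$ and $\theta$ exceed an absolute constant and $e^{-d}\le\delta\le1/20$, we prove a lower bound that differs from (1) only in having $\ln(1/\delta)$ in place of $\ln(K/\delta)$ (Theorem 3). In this range, (1) is therefore the minimax label complexity up to absolute constants whenever $\delta\le1/K$ or $d\ge\ln\theta\cdot\ln K$.

To see where the savings come from, put weights on the candidate hypotheses and let them vote on each point. When $\theta$ is large, the vote is nearly unanimous on most of the region of disagreement. A label that contradicts such a vote carries about $\log\theta$ bits of information. We therefore sample these points at a rate of about $1/\log\theta$, and make a correspondingly large update when we do. Contested points are rare, so we can afford to label all of them.

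The algorithm uses this rule twice.

- It first finds a hypothesis $g$ within distance $O(\nu+\varepsilon)$ of the best one. The weights are carried from each scale to the next, so the entropy of the class is paid for only once.
- It then finds a soft region of mass $O(\nu+\varepsilon)$ outside which $g$ is already good enough. Supervised learning inside this region completes the task.

The result concerns label complexity only. Unlike the method of Dasgupta, Hsu, and Monteleoni, ours takes $\varepsilon$ as an input, stores a net of the class, and may return a classifier outside the class.

## Related work

Querying in the region of disagreement goes back to Cohn, Atlas, and Ladner (1994), and in the agnostic case to Balcan, Beygelzimer, and Langford (2006). A refined analysis of this approach (Hanneke, 2014) gives a label complexity of order

$$\theta\Big(\frac{\nu^2}{\varepsilon^2}+\log\frac1\varepsilon\Big)\Big(d\log\theta+\log\frac{\log(1/\varepsilon)}\delta\Big).$$

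Even for $\nu=0$, (1) improves the coefficient of $d$ in this bound by a factor of $\log^2\theta$. Zhang and Chaudhuri (2014) replace $\theta$ by a parameter that can be smaller, by querying only part of the region.

The closest work is that of Hanneke (2025). It obtains $O(d_\delta\nu^2/\varepsilon^2)+\tilde O(d\min\{\mathfrak s,1/\varepsilon\})$, where $\mathfrak s$ is the star number, together with distribution-dependent versions of the second term. The removal of $\theta$ from the leading term is due to that paper. So is the plan of isolating a region of mass $O(\nu)$, sampling it heavily, and using a separate hypothesis there. Related constructions appear in Bousquet and Zhivotovskiy (2021), Puchkin and Zhivotovskiy (2021), and Hanneke, Larsen, and Zhivotovskiy (2024).

Our gain over Hanneke (2025) lies in the logarithmic factors of the remaining terms, whose exact order we determine. In the distribution-free case, for instance, $\tilde O(d/\varepsilon)$ becomes $O(d_\delta/\varepsilon)$. Comparable gaps in passive learning were closed by Mathiasen, Qian, and Zhivotovskiy (2026) and by Hanneke, Wang, and Xu (2026); we do not use their results. Our optimality claim is about bounds in terms of $d,\theta,\nu,\varepsilon,\delta$. On particular problems, bounds in other parameters can be smaller.

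Division by a logarithm is known for noiseless membership queries (Hegedüs, 1995). Hanneke and Yang (2015) used it to obtain $O((\mathfrak s d/\log\mathfrak s)\log(1/\varepsilon))$ for separable data. The star number is the worst case of $\theta$ over distributions, and is often infinite. We obtain the saving for $\theta$ itself, under arbitrary noise.

The lower bound $d\nu^2/\varepsilon^2$ is due to Beygelzimer, Dasgupta, and Langford (2009), following Kääriäinen (2006). Raginsky and Rakhlin (2011) prove lower bounds under bounded noise in which $d$ is multiplied by the logarithm of a disagreement parameter.

We borrow several tools from online learning: weighted majority (Littlestone and Warmuth, 1994), Winnow (Littlestone, 1988), sleeping experts (Freund et al., 1997), and mixing with the uniform distribution (Herbster and Warmuth, 1998). Importance-weighted label requests follow Beygelzimer, Dasgupta, and Langford (2009). Castro, Hellström, and van Erven (2023) combine exponential weights with a vote-dependent request probability, using a rule different from ours.

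## Preliminaries

### Learning framework and concentration

Let $\mathcal D$ be a distribution on $\mathcal X\times\{\pm1\}$, and let $\mathcal H$ have VC dimension at most $d$, where $d\ge1$. The learner reads an i.i.d. stream from $\mathcal D$ and sees a label only on request. For $w:\mathcal X\to[0,1]$, put

$$\operatorname{err}(f;w)=\mathbb E\big[w(x)\,\mathbb 1[f(x)\ne y]\big],\qquad \operatorname{err}(f)=\operatorname{err}(f;1).$$

A set in place of $w$ stands for its indicator. We assume that some $h^*\in\mathcal H$ attains the least error $\nu$, and we make the usual measurability assumptions. Let $\rho(f,f')=\Pr[f(x)\ne f'(x)]$.

Throughout, $\varepsilon,\delta\in(0,1/2]$ and $r=\nu+\varepsilon$. The symbols $\lesssim$ and $O(\cdot)$ hide only absolute constants.

**Lemma 1.** *Let $Z_1,Z_2,\ldots\in[0,b]$ be adapted random variables, and let $\mu_t$ be the mean of $Z_t$ given the past. For any $\ell>0$, each of the following holds for all $n$ simultaneously, with probability at least $1-e^{-\ell}$:*

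$$\sum_{t\le n}Z_t\le2\sum_{t\le n}\mu_t+b\ell,\qquad\qquad \sum_{t\le n}\mu_t\le2\sum_{t\le n}Z_t+2b\ell .$$

*Proof.* On $[0,1]$ we have $e^u\le1+2u$ and $e^{-u}\le1-u/2$. Hence $\exp(\sum_{t\le n}(Z_t-2\mu_t)/b)$ and $\exp(\sum_{t\le n}(\mu_t/2-Z_t)/b)$ are supermartingales. Apply Ville's maximal inequality. □

We also use three standard facts.

**Lemma 2.** *Let $\mathcal F$ have VC dimension at most $d$, and let $\ell\ge1$. The following hold under any distribution.*

1. *(Normalized VC bound; see Dasgupta, Hsu, and Monteleoni, 2007, Lemma 1.) For $0<\alpha\le1/2$, a sample of $O((d\ln(1/\alpha)+\ell)/\alpha)$ points suffices to ensure, with probability at least $1-e^{-\ell}$, that the empirical distances of all pairs in $\mathcal F$ satisfy $\hat\rho\le2\rho+\alpha$ and $\rho\le2\hat\rho+\alpha$.*
2. *(Talagrand, 1994.) With probability at least $1-e^{-\ell}$, the empirical error of every $f\in\mathcal F$ on $n$ i.i.d. examples is within $O(\sqrt{(d+\ell)/n})$ of its true error.*
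3. *(Haussler, 1995.) For $0<\zeta\le1$, a subset of $\mathcal F$ with pairwise distances at least $\zeta$ has at most $e(d+1)(2e/\zeta)^d\le(30/\zeta)^d$ elements.*

### Disagreement coefficient

Let $\operatorname{DIS}(V)$ be the set of points on which some two members of $V$ differ, and let $B(h,s)=\{h'\in\mathcal H:\rho(h,h')\le s\}$.

**Definition 1.** *The* disagreement coefficient *is*

$$\theta(\mathcal D,\mathcal H,\varepsilon)=\sup_{s\ge\nu+\varepsilon}\frac{\Pr[\operatorname{DIS}(B(h^*,s))]}{s}.$$

This quantity is at most $1/r$. In the upper bounds, $\theta$ denotes any number in $[2,3/r]$ that is at least $\theta(\mathcal D,\mathcal H,\varepsilon)$. Both $\max\{2,\theta(\mathcal D,\mathcal H,\varepsilon)\}$ and $3/r$ qualify.

## Selective sampling at two rates

### The algorithm

Set

$$J=\lceil\log_2(1/\varepsilon)\rceil,\qquad s_j=2^j\varepsilon,\qquad \ell_j=\ln\frac{20(j+1)^2}{\delta},\qquad \ell=\ell_0,\qquad\alpha=\frac{\varepsilon}{20}.$$

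Note that $1\le s_J<2$. For $\eta\ge1$, the request probability at a point with dissenting weight $u$ is

$$\pi_\eta(u)=\begin{cases}0&u=0,\\ 1/\eta&0<u\le e^{-\eta},\\ 1&u>e^{-\eta}.\end{cases}$$

We write $\pi_t$ for the request probability at step $t$ and $Q_t$ for the indicator of a request, with $Q_t/\pi_t=0$ when $Q_t=0$. Each step of Figures 1 and 2 reads fresh points from the stream.

The supervised subroutine is as follows, where $C$ is a sufficiently large absolute constant.

> $\mathrm{FIT}(\mathcal F,w,b)$ reads $\lceil Cb(d+\ell)/\varepsilon^2\rceil$ points and requests the label of each point $x$ with probability $w(x)$. It returns a member of $\mathcal F$ with the fewest mistakes on the requested labels.

---

**Algorithm 1.** Input: $\mathcal H,d,\varepsilon,\delta$.

1. **Net.** Form $\hat\rho$ as in Lemma 2(1), with parameters $\alpha,\ell$. Let $G$ be a maximal subset of $\mathcal H$ with pairwise $\hat\rho>2\alpha$.
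2. **Localize.** Set $V=G$ and $s=s_J$. Take any $g\in G$, and let $\lambda$ be uniform on $G$. Run $\mathrm{EPOCH}(j)$ for $j=J,J-1,\ldots,1$. If an epoch gives up, leave the loop and keep the current $(V,g,s)$.
3. **Isolate.** Set $\eta=1+\frac{\ln|V|}{3d}$ and $T=\lceil20(\ln(10|V|)+\eta\ell)/\varepsilon\rceil$. Give each $h\in V$ the weight $\omega_h=sT/|V|$. For $t=1,\ldots,T$:
   - Define $F_t(x)=\sum_{h:\,h(x)\ne g(x)}\omega_h$ and $w_t=F_t/(1+F_t)$.
   - Read $x_t$ and request $y_t$ with probability $\pi_t=\pi_\eta(F_t(x_t))$. Put $\hat z_t=\mathbb 1[y_t\ne g(x_t)]\,Q_t/\pi_t$.
   - For each $h$ with $h(x_t)\neq g(x_t)$, multiply $\omega_h$ by $\exp\big((1-w_t(x_t))(\hat z_t-\tfrac18)\big)$.

   Let $\bar w=\frac1T\sum_tw_t$.
4. **Fit.** Let $\hat h=\mathrm{FIT}(V,\bar w,322s)$. For $v\in[0,1]$, let $f_v$ equal $\hat h$ where $\bar w>v$ and $g$ elsewhere. Return $\mathrm{FIT}(\{f_v:v\in[0,1]\},\mathbb 1[\hat h\ne g],11s)$.

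*Figure 1: The selective sampling algorithm.*

---

**$\mathrm{EPOCH}(j)$**, entered with $s=s_j$.

1. Let $\hat a$ be the fraction of $\lceil2\ell_j/s\rceil$ points that fall in $\operatorname{DIS}(V)$. Set $\tau_j=8+\hat a/s$ and $\eta_j=\frac12\ln\tau_j$.
2. Replace $\lambda$ by the average of $\lambda(\cdot\mid V)$ and the uniform distribution on $V$.
3. Let $N_j=\lceil640(\ln(2|V|)+\eta_j\ell_j)/s\rceil$ and $M_0=0$. For $t=1,\ldots,N_j$:
   - Let $\mathrm{maj}_t(x)$ be the $\lambda$-weighted majority label at $x$, and let $p_t(x)$ be the weight of the minority.
   - Read $x_t$ and request $y_t$ with probability $\pi_t=\pi_{\eta_j}(p_t(x_t))$.
   - After a request, multiply $\lambda(h)$ by $e^{-1/\pi_t}$ for each $h$ with $h(x_t)\ne y_t$, and renormalize.
   - Set $M_t=M_{t-1}+\mathbb 1[\mathrm{maj}_t(x_t)\ne y_t]\,Q_t/\pi_t$. If $M_t+\eta_j\ell_j\le st/64$, go to step 4.

   If this test never succeeds, give up.
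4. Let $\bar f$ be the majority vote of $\mathrm{maj}_1,\ldots,\mathrm{maj}_t$. Let $\tilde\rho$ be empirical distance on $\lceil128(\ell_j+\ln|V|)/s\rceil$ points. Choose $g'\in V$ with $\tilde\rho(g',\bar f)\le s/5$, or give up if there is none.
5. Replace $(V,g,s)$ by $\big(\{h\in V:\hat\rho(h,g')\le5s/2\},\ g',\ s/2\big)$.

*Figure 2: One epoch of localization. The weights $\lambda$ persist between epochs.*

---

Each use of Lemma 1 or 2 below is conditional on the history before the relevant points are read. Epoch $j$ accounts for six uses, each with failure probability $e^{-\ell_j}$; a union bound over $V$ counts as one use. There are fourteen other uses, each with failure probability $e^{-\ell}$: one for the net, five in Lemma 4, three for each call to FIT, and two in Lemma 6.

The total failure probability is less than $\delta$. **From now on we work on the event that none of these bounds fails.** Expectations of functions built by the algorithm are taken over a fresh example.

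### Bounds for the weights

Every $h\in\mathcal H$ is within $\rho$-distance $5\alpha=\varepsilon/4$ of $G$. So a member $g^*$ of $G$ with least error satisfies

$$\operatorname{err}(g^*)\le\nu+\varepsilon/4\le r,\qquad\rho(g^*,h^*)\le2r .$$

Distinct members of $G$ are more than $\varepsilon/40$ apart in $\rho$. Applying Lemma 2(3) to the distribution conditioned on $\operatorname{DIS}(V)$ gives, for every $V\subseteq G$,

$$|V|^{1/d}\le\max\{1,\ 1200\Pr[\operatorname{DIS}(V)]/\varepsilon\}. \tag{2}$$

**Definition 2.** *The state $(V,g,s)$ is* valid *if $g,g^*\in V$, every $h\in V$ has $\rho(h,g)\le11s$, and $\operatorname{err}(g;\operatorname{DIS}(V))\le s$. Epoch $j$ is* early *if $s_j\ge1024r$, and* late *otherwise.*

In a valid state, $V\subseteq B(h^*,22s+2r)$. Therefore

$$\Pr[\operatorname{DIS}(V)]\le\min\{1,\ \theta(22s+2r)\}. \tag{3}$$

Consider an epoch entered in a valid state, and let $\Phi=-\ln\lambda(g^*)\ge0$. Step 2 raises $\Phi$ by at most $\ln2$ and leaves it at a value $\Phi_0\le\ln(2|V|)$. Let $\Phi_n$ be its value after $n$ rounds of step 3, and put

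$$L_n=\sum_{t\le n}\mathbb 1[g^*(x_t)\ne y_t]\,Q_t/\pi_t .$$

The normalizing constant of an update is always at most 1. Suppose a requested label contradicts the majority.

- If $p_t(x_t)>e^{-\eta_j}$, the constant is at most $(1+e^{-1})/2\le e^{-1/4}$.
- Otherwise it is at most $2e^{-\eta_j}\le e^{-\eta_j/4}$, since $\eta_j\ge1$.

In both cases it is at most $e^{-1/(4\pi_t)}$. Summing the changes in $\Phi$ gives

$$M_n\le4(\Phi_0-\Phi_n+L_n). \tag{4}$$

**Lemma 3.** *Every state reached in the Localize step is valid, and no early epoch gives up. In particular, the final state has $\varepsilon\le s\le1024r$.*

*Proof.* The initial state is valid because $s_J\ge1$. Suppose epoch $j$ starts in a valid state, and let $A=\operatorname{DIS}(V)$. All members of $V$, and all the majority votes, agree outside $A$.

The increments of $M_n$ and $L_n$ lie in $[0,\eta_j]$. Their conditional means are $\operatorname{err}(\mathrm{maj}_t;A)$ and $\operatorname{err}(g^*;A)\le r$. By Lemma 1, for all $n$,

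$$\sum_{t\le n}\operatorname{err}(\mathrm{maj}_t;A)\le2(M_n+\eta_j\ell_j),\qquad L_n\le2rn+\eta_j\ell_j. \tag{5}$$

If step 4 is reached, the average of the errors $\operatorname{err}(\mathrm{maj}_t;A)$ is thus at most $s/32$, and so $\operatorname{err}(\bar f;A)\le s/16$. Lemma 1 also gives

$$\rho(h,\bar f)\le2\tilde\rho(h,\bar f)+\frac s{64}\ \ \text{for all }h\in V,\qquad \tilde\rho(g^*,\bar f)\le2\rho(g^*,\bar f)+\frac s{64}.$$

Suppose $g'$ is found. Then

$$\operatorname{err}(g';A)\le\frac s{16}+\frac{2s}5+\frac s{64}\le\frac s2.$$

Since $g^*$ is best in $G$ and agrees with $g'$ outside $A$, also $\operatorname{err}(g^*;A)\le s/2$. Hence $\rho(g^*,g')\le s$ and $\hat\rho(g^*,g')\le2s+\alpha\le5s/2$, so $g^*$ is retained. Each retained $h$ has $\rho(h,g')\le5s+\alpha\le11s/2$. The new region of disagreement lies inside $A$, so the new state is valid.

Now suppose the epoch is early. By (4) and (5), a run that reaches round $N_j$ has

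$$M_{N_j}+\eta_j\ell_j\le4\ln(2|V|)+5\eta_j\ell_j+8rN_j\le\frac{sN_j}{128}+\frac{sN_j}{128}.$$

So step 4 is reached. There $\rho(g^*,\bar f)\le s/16+r\le5s/64$, whence $\tilde\rho(g^*,\bar f)\le11s/64<s/5$. The epoch does not give up. □

In the Isolate step the weights are not normalized. Their total controls both the mass of $\bar w$ and the advantage of $g^*$ over $g$ away from $\bar w$.

**Lemma 4.** *The Isolate step requests $O(d_\delta(R^2+\theta R))$ labels, and*

$$\mathbb E\bar w\le322s,\qquad\operatorname{err}(g;1-\bar w)\le\operatorname{err}(g^*;1-\bar w)+\varepsilon/4 .$$

*Proof.* Let $A=\operatorname{DIS}(V)$, which is exactly the set where $F_t>0$. Let $W_t$ be the total weight before round $t$, and let $I_t=Q_t\mathbb 1[y_t\ne g(x_t)]$. Writing $F=F_t(x_t)$, we have

$$W_{t+1}-W_t=F\Big(\exp\frac{\hat z_t-1/8}{1+F}-1\Big).$$

There are three cases.

- If $I_t=0$, this is at most $-w_t(x_t)/16$.
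- If $I_t=1$ and $F>e^{-\eta}$, then $\hat z_t=1$ and it is at most $2F/(1+F)\le2$.
- If $I_t=1$ and $F\le e^{-\eta}$, it is at most $Fe^\eta\le1$.

So $W_{t+1}-W_t\le3I_t-w_t(x_t)/16$ in every round. By validity, $I_t$ has conditional mean at most $s$. Lemma 1 then gives $\sum_tI_t\le2sT+\ell\le3sT$. Since $W_1=sT$,

$$W_{T+1}+\frac1{16}\sum_tw_t(x_t)\le10sT. \tag{6}$$

*Mass.* By Lemma 1 and (6), $T\,\mathbb E\bar w\le320sT+2\ell\le322sT$.

*Error.* Let $u_t=(1-w_t)\mathbb 1[g^*\ne g]$ and $z=\mathbb 1[y\ne g(x)]$. By (6), the weight of $g^*$ grows by a factor of at most $10|V|$. Taking logarithms and applying Lemma 1,

$$\sum_tu_t(x_t)\hat z_t\le\frac18\sum_tu_t(x_t)+\ln(10|V|)\le\frac14\sum_t\mathbb Eu_t+\frac\ell8+\ln(10|V|).$$

The terms on the left lie in $[0,\eta]$. Their conditional means are $\mathbb E[u_tz]$, because $u_t$ vanishes outside $A$. Another application of Lemma 1 gives

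$$\sum_t\mathbb E[u_tz]\le\frac12\sum_t\mathbb Eu_t+\frac\ell4+2\ln(10|V|)+2\eta\ell .$$

The loss of $g$ minus the loss of $g^*$ equals $\mathbb 1[g^*\ne g](2z-1)$. Therefore

$$\operatorname{err}(g;1-\bar w)-\operatorname{err}(g^*;1-\bar w)=\frac1T\sum_t\mathbb E[u_t(2z-1)]\le\frac{5(\ln(10|V|)+\eta\ell)}T\le\frac\varepsilon4 .$$

*Labels.* A round with $F>e^{-\eta}$ has $w_t(x_t)\ge e^{-\eta}/2$. By (6), there are at most $320e^\eta sT$ such rounds. By Lemma 1, the other rounds make at most $2T\Pr[A]/\eta+\ell$ requests.

Lemma 3 and (3) give $s\lesssim r$ and $\Pr[A]\lesssim\theta r$. The choice of $\eta$ gives $T\lesssim d_\delta\eta/\varepsilon$. Together with (2), it also gives $e^{3\eta}\lesssim\theta R$, so that $\eta e^\eta\le2e^{3\eta/2}\lesssim\sqrt{\theta R}$. The number of requests is thus of order at most

$$d_\delta R\sqrt{\theta R}+d_\delta\theta R\lesssim d_\delta(R^2+\theta R).\qquad\square$$

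### Correctness analysis

**Lemma 5.** *Suppose $\mathcal F$ has VC dimension at most $d$ and $b\ge\max\{\varepsilon,\mathbb Ew\}$. With probability at least $1-3e^{-\ell}$, $\mathrm{FIT}(\mathcal F,w,b)$ requests $O(d_\delta b^2/\varepsilon^2)$ labels and returns $f$ with*

$$\operatorname{err}(f;w)\le\inf_{f'\in\mathcal F}\operatorname{err}(f';w)+\varepsilon/4.$$

*Proof.* Let $n$ be the number of points read, and let $\beta=\mathbb Ew$. By Lemma 1 there are at most $2nb+\ell$ requests.

The error claim is trivial if $\beta\le\varepsilon/4$. Otherwise $n\beta\ge4\ell$, and Lemma 1 gives at least $n\beta/4$ requests. Given their number, the labeled examples are i.i.d. from $\mathcal D$ reweighted by $w/\beta$. By Lemma 2(2), the excess in $\operatorname{err}(\cdot\,;w)$ is

$$O\Big(\beta\sqrt{\frac{d+\ell}{n\beta}}\Big)=O(\varepsilon/\sqrt C),$$

which is at most $\varepsilon/4$ for large $C$. □

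**Theorem 1.** *With probability at least $1-\delta$, Algorithm 1 returns a classifier with error at most $\nu+\varepsilon$, after reading*

$$O\Big(d_\delta\Big(\frac\nu{\varepsilon^2}+\frac{\ln(1/\varepsilon)}\varepsilon\Big)\Big)$$

*points of the stream.*

*Proof.* Lemmas 4 and 5 give

$$\int_0^1\operatorname{err}(f_v)\,dv=\operatorname{err}(\hat h;\bar w)+\operatorname{err}(g;1-\bar w)\le\operatorname{err}(g^*)+\frac\varepsilon2\le\nu+\frac{3\varepsilon}4 .$$

The sets $\{f_v\ne g\}$ are nested, so the family $\{f_v\}$ has VC dimension at most 1. Its members agree outside $\{\hat h\ne g\}$, which has mass at most $11s$. By Lemma 5, the last call to FIT therefore returns a classifier with error at most $\nu+\varepsilon$.

For the stream length, note that $\ln|G|\lesssim d\ln(1/\varepsilon)$, and that $\eta$ and every $\eta_j$ are $O(\ln(1/\varepsilon))$. Epoch $j$ reads $O((d+\ell_j)\ln(1/\varepsilon)/s_j)$ points. Hence the first three steps read $O(d_\delta\ln(1/\varepsilon)/\varepsilon)$ points in all. The Fit step reads $O(d_\delta r/\varepsilon^2)$. □

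### Label complexity analysis

It remains to count the requests made during localization. Bounding each early epoch separately would cost $\theta d$ per epoch, so we sum (4) across them instead.

**Lemma 6.** *The Localize step requests $O\big(d_\delta\theta R+\theta K(d/\ln\theta+\ln(K/\delta))\big)$ labels.*

*Proof.* Define

$$\psi(u)=\frac u{\ln u},\qquad\sigma_j=\min\Big\{\theta,\frac1{s_j}\Big\}+\frac{\theta r}{s_j},\qquad\Sigma=\sum_{j=1}^J\sigma_j\ell_j .$$

*The request rate.* Let $a=\Pr[\operatorname{DIS}(V)]$ in epoch $j$. Lemma 1 gives $\hat a\le2a+s_j/2$ and $a\le2\hat a+s_j$. Using (3) and $s_j<2$, we get

$$a\le2\tau_js_j,\qquad8\le\tau_j\le9+2a/s_j\le62\sigma_j .$$

The minority weight at $x$ is at most the weight of the hypotheses that differ from $g$ there. So $\mathbb Ep_t\le11s_j$ by validity. By Markov's inequality, the probability of a request in any round is at most

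$$11s_je^{\eta_j}+a/\eta_j\le15s_j\psi(\tau_j).$$

Let $n_j$ be the number of rounds in step 3 of epoch $j$. By Lemma 1, the total number of requests is at most

$$30\sum_js_jn_j\psi(\tau_j)+\ell, \tag{7}$$

where the sum is over the epochs that are run.

*Early epochs.* All sums in this part are over early epochs. Here $\tau_j\le124\theta$, so $\eta_j\le\bar\eta:=\frac12\ln(124\theta)$. Let $M^{(j)}$ and $L^{(j)}$ be the final values of $M_n$ and $L_n$ in epoch $j$, and let $M=\sum_jM^{(j)}$. The stopping inequality is false at time $n_j-1$, which implies

$$s_jn_j\le64M^{(j)}+66\eta_j\ell_j. \tag{8}$$

The early epochs are consecutive, and $\Phi$ starts at $\ln|G|$. Summing (4) therefore gives

$$M\le4\Big(\ln|G|+J+\sum_jL^{(j)}\Big).$$

Apply Lemma 1 once to the concatenated increments of $L_n$ from the early epochs with $\eta_j\le\bar\eta$. On our event these are all the early epochs, so $\sum_jL^{(j)}\le2r\sum_jn_j+\bar\eta\ell$. By (8) and $s_j\ge1024r$,

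$$8r\sum_jn_j\le\frac M2+528\,\bar\eta\sum_j\frac{r\ell_j}{s_j}\le\frac M2+\frac{528\,\bar\eta\,\Sigma}\theta .$$

It follows that $M\lesssim d\ln(1/\varepsilon)+\bar\eta(\ell+\Sigma/\theta)$.

Now $\psi(\tau_j)\le\psi(124\theta)=62\theta/\bar\eta$ and $\eta_j\psi(\tau_j)=\tau_j/2$. By (8), the early epochs contribute to (7) at most a constant times

$$\frac{\theta d}{\ln\theta}\ln\frac1\varepsilon+\theta\ell+\Sigma\ \lesssim\ \frac{\theta dK}{\ln\theta}+d_\delta\theta R+\Sigma .$$

The last step uses $\ln(1/\varepsilon)\le K+\ln\theta+\ln R$.

*Late epochs.* Here (2) and (3) give $\ln(2|V|)\lesssim d\ln(\theta R)$. Also $\tau_j\le2^{-j}U$, where $U=62\cdot1025\,\theta R$. Since $\sqrt u/\ln u$ is increasing for $u\ge8$, we have $\psi(\tau_j)\le2^{-j/2}\psi(U)$. As $n_j\le N_j$,

$$s_jn_j\psi(\tau_j)\lesssim d\ln(\theta R)\,\psi(\tau_j)+\tau_j\ell_j\lesssim2^{-j/2}d\theta R+\sigma_j\ell_j .$$

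So the late epochs contribute $O(d\theta R+\Sigma)$.

*The sum $\Sigma$.* Let $j_0=\max\{0,\lceil\log_2(1/(\theta\varepsilon))\rceil\}$, so that $j_0+1\lesssim K+\ln R$. We have $\sigma_j\le\theta\min\{1,2^{j_0-j}\}+\theta R2^{-j}$, and hence

$$\Sigma\lesssim\theta(j_0+1)\ell_{j_0}+\theta R\ell .$$

If $\ln R\le K$, then $(j_0+1)\ell_{j_0}\lesssim K\ln(K/\delta)$. Otherwise $(j_0+1)\ell_{j_0}\lesssim R\ell$. Substituting into the two contributions proves the lemma. □

**Theorem 2.** *For every class of VC dimension at most $d$, every distribution, and all $\varepsilon,\delta\in(0,1/2]$, the following holds with probability at least $1-\delta$. Algorithm 1 satisfies the conclusions of Theorem 1, and the number of labels it requests is at most an absolute constant times*

$$\Lambda=\Big(d+\ln\frac1\delta\Big)(R^2+\theta R)+\theta K\Big(\frac d{\ln\theta}+\ln\frac K\delta\Big).$$

*Proof.* Lemmas 6 and 4 cover the Localize and Isolate steps. Since $s\lesssim r$, Lemma 5 shows that the two calls to FIT request $O(d_\delta R^2)$ labels. □

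Taking $\theta=3/r$ gives a fall-back guarantee that does not involve the disagreement coefficient.

**Corollary 1.** *With probability at least $1-\delta$, Algorithm 1 attains error at most $\nu+\varepsilon$ using*

$$O\Big(\Big(d+\ln\frac1\delta\Big)\Big(\frac{\nu^2}{\varepsilon^2}+\frac1\varepsilon\Big)\Big)$$

*labels.*

## Lower bounds

The natural way to make a lower bound grow with $d$ is to take a product of $d$ hard problems. A product, however, contains hypotheses that differ in only one factor, and these inflate the disagreement coefficient. We avoid this by restricting the product to an error-correcting code, obtained by the usual Gilbert–Varshamov argument.

**Lemma 7.** *Let $d\ge64$ and $k=\lfloor d/64\rfloor$, and let $q\ge2^{64}$ be a power of two. There is a linear code $\mathcal C\subseteq\mathbb F_q^d$ in which distinct words differ in at least $7d/8$ coordinates, and any $k$ coordinates of a uniformly random word are independent and uniform.*

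*Proof.* Take a uniformly random generator matrix with $m=\lfloor d/16\rfloor$ rows. The probability that some nonzero message is encoded with more than $d/8$ zeros is at most $q^m2^dq^{-d/8}$. The probability that some $k$ columns are linearly dependent is at most $2^dq^{k-m}$. Each of these is at most $2^{-d}$. □

**Theorem 3.** *There are absolute constants $c,c_0>0$ with the following property. Let $d,\theta\ge c_0$, $\nu\ge0$, $\varepsilon>0$, $\theta(\nu+\varepsilon)\le1$, and $e^{-d}\le\delta\le1/20$. Then there is a class $\mathcal H$ of VC dimension at most $d$ for which the following holds.*

*Suppose that on every distribution with best error $\nu$ and disagreement coefficient at most $\theta$, a learner, with probability at least $1-\delta$, requests at most $n$ labels and returns a classifier with error at most $\nu+\varepsilon$. Then*

$$n\ge c\left[d_\delta(R^2+\theta R)+\theta K\Big(\frac d{\ln\theta}+\ln\frac1\delta\Big)\right].$$

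*This is so even if the learner knows the marginal distribution, has unlimited unlabeled data, and may return any classifier.*

*Proof.* Since $d_\delta\le2d$, it suffices to give one construction for each of the terms $d\theta R$, $dR^2$, $\theta Kd/\ln\theta$ and $\theta K\ln(1/\delta)$. We then use the construction for the largest term. By truncating the learner, we may assume it never makes more than $n$ requests.

Each construction has a finite *core* of mass at most $1/2$. The remaining mass lies on one point that all hypotheses label $-1$. Noise at that point, of rate at most $1/2$, brings the best error to exactly $\nu$. Neither this noise nor the marginal depends on the target, so we count both as part of the learner's randomness.

Except in (b), the core is labeled by the target without noise. A successful output then differs from the target on core mass at most $\varepsilon$.

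**(a) The term $d\theta R$.** We use copies of the standard singleton example (see Dasgupta, 2005; Hanneke and Yang, 2015). The core has $d$ blocks of $b=\lfloor\theta R/16\rfloor$ points, each of mass $8\varepsilon/d$. The hypotheses are the classifiers with exactly one positive point in each block, so the VC dimension is $d$. The core has mass at most $\theta r/2$, so the disagreement coefficient is at most $\theta$.

Choose the target uniformly. A successful output is exactly right on at least $7d/8$ blocks, so the expected number of such blocks is at least $3d/4$.

Fix a block, and condition on the other blocks and on the learner's randomness. Until the positive point is found, the requests in this block are determined. So the probability of getting the block right with at most $b/4$ requests in it is at most $(b/4+1)/b\le1/2$. At most $4n/b$ blocks receive more requests than this. Hence $3d/4\le d/2+4n/b$, which gives $n\ge db/16$.

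**(b) The term $dR^2$.** This is the construction of Beygelzimer, Dasgupta, and Langford (2009). By (a), we may assume $R\ge\theta$, so that $\gamma=2\varepsilon/\nu\le1/4$. The core has $d$ points of mass $2\nu/d$, and $\mathcal H$ contains all their labelings. Each label agrees with the target with probability $1/2+\gamma$. The disagreement coefficient is at most 2.

A successful output mislabels at most $1/8$ of the core, so the expected mislabeled fraction is at most $1/4$. The Kullback–Leibler divergence between the two possible label distributions at a point is at most $16\gamma^2$. By the chain rule and the inequalities of Pinsker and Jensen, the expected mislabeled fraction under a uniform target is at least $\frac12(1-\sqrt{8\gamma^2n/d})$. Hence $n\ge d/(32\gamma^2)\gtrsim dR^2$.

For the last two terms, let $q$ be the largest power of two with $8q\le\theta$, and take $\mathcal C$ and $k$ from Lemma 7.

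**(c) The term $\theta Kd/\ln\theta$.** By (a), we may assume $K\ge2\ln\theta$. Let $L$ be the largest integer with $(2q)^{-L}\ge4\varepsilon$. Then $L\ge K/\ln\theta-1\ge K/(2\ln\theta)$.

The core consists of the pairs $(i,v)$ with $1\le i\le d$, $v\in\mathbb F_q^l$ and $1\le l\le L$. Such a pair has mass $(2q)^{-l}/(2d)$. Each sequence $(c_1,\ldots,c_L)\in\mathcal C^L$ defines a hypothesis, positive exactly on the points

$$\big(i,\ (c_1(i),\ldots,c_l(i))\big),\qquad i\le d,\ l\le L.$$

Consider two points with the same $i$. Either they are never both positive, or one being positive forces the other to be. So the VC dimension is at most $d$.

Two hypotheses that first differ at index $l$ are at distance at least $\frac78(2q)^{-l}>2\varepsilon$. In particular, a successful output identifies the target.

Now take a ball $B(h^*,s)$ with more than one member, and let $l$ be the least index at which a member differs from $h^*$. Then $s\ge\frac78(2q)^{-l}$. Every point of disagreement has length at least $l$ and extends the target's prefix of length $l-1$. These points have total mass at most

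$$\frac12\sum_{l'\ge l}q^{\,l'-l+1}(2q)^{-l'}=q(2q)^{-l}\le\theta s .$$

So the disagreement coefficient is at most $\theta$.

Choose the target uniformly. A request at $(i,v)$ can be simulated by asking whether $c_1(i)=v_1$, whether $c_2(i)=v_2$, and so on, stopping at the first "no". The whole simulation receives at most $n$ answers "no".

Fix $l$, and condition on the learner's randomness and on all words other than $c_l$. What remains is a deterministic decision tree for guessing $c_l$. Delete questions about coordinates already confirmed by a "yes", and cut each branch at its $k$th "yes".

Let $m=kq/8$. At most $\binom{m+k}k$ leaves have at most $m$ answers "no". Indeed, their answer strings are prefix-free, and each extends to a string with exactly $k$ "yes" and $m$ "no". A leaf with $k$ answers "yes" is reached with probability at most $q^{-k}$. Any other leaf is reached with a correct guess with probability at most $1/|\mathcal C|\le q^{-k}$. So the probability of identifying $c_l$ with at most $m$ answers "no" about it is at most

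$$\binom{m+k}kq^{-k}\le\Big(\frac e8+\frac eq\Big)^k\le\frac12 .$$

The expected number of answers "no" about $c_l$ is therefore at least $(1/2-\delta)m\ge m/4$. Summing over $l$ gives $n\ge Lkq/32\gtrsim\theta Kd/\ln\theta$.

**(d) The term $\theta K\ln(1/\delta)$.** By (a), we may assume $K\ge2$. Let $L$ be the largest integer with $2^{-L}>8q\varepsilon$. Then $L\ge K-1\ge K/2$.

Fix $Y\subset\mathbb F_q$ of size $q/2$. The core consists of the triples $(l,i,v)$ with $1\le l\le L$, $1\le i\le d$ and $v\in Y$. Such a triple has *level* $l$ and mass $2^{-l}/(dq)$. Call a word $c\in\mathcal C$ *heavy* if at least $d/4$ of its coordinates lie in $Y$.

The class contains the all-negative hypothesis $h_0$. For each level $l$ and heavy word $c$, it also contains $h_{l,c}$, which is positive exactly on the points $(l,i,c(i))$ with $c(i)\in Y$. No hypothesis has more than $d$ positive points, so the VC dimension is at most $d$.

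The hypothesis $h_{l,c}$ is at distance at least $2^{-l}/(4q)>2\varepsilon$ from $h_0$. By the distance of the code, it is at distance at least $2^{-l}/(8q)$ from every other hypothesis. Take a ball $B(h^*,s)$ with more than one member, and let $l$ be the least level among its members other than $h_0$. Then $s\ge2^{-l}/(8q)$, while the region of disagreement has mass at most $2^{-l}$. So the disagreement coefficient is at most $8q\le\theta$.

Put $\mu=\ln(1/\delta)/2560$, which is at most $k/20$, and suppose that $n\le Lq\mu/4$. Under the target $h_0$, some level $l$ receives at most $n/L$ requests in expectation. With probability at least $3/4-\delta\ge1/2$, the learner then succeeds on $h_0$ while making at most $q\mu$ requests at level $l$. Fix its randomness at such an outcome. If $h_{l,c}$ is negative on all the requested points, the learner behaves identically under the target $h_{l,c}$, and fails.

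Draw $c$ uniformly from $\mathcal C$, and let $E_i$ be the event that $(l,i,c(i))$ is a requested point. These events are $k$-wise independent. Their probabilities are at most $1/2$ and sum to at most $\mu$.

The probability that none occurs lies between the inclusion–exclusion sums of orders $k-1$ and $k$. These sums differ by at most $\mu^k/k!$, and they are the same as for fully independent events. Since $1-p\ge4^{-p}$ on $[0,1/2]$,

$$\Pr[\text{no }E_i\text{ occurs}]\ge4^{-\mu}-(e/20)^k .$$

Applying Markov's inequality to the number of $k$-sets of coordinates whose values all lie outside $Y$ gives

$$\Pr[c\text{ is not heavy}]\le2^{-k}\Big(\frac d{3d/4-k}\Big)^k\le0.7^k .$$

We have $4^{-\mu}\ge0.93^k$, and $k$ is large when $c_0$ is. So with probability at least $\frac12 4^{-\mu}\ge\frac12\sqrt\delta$, the word $c$ is heavy and no $E_i$ occurs.

Averaging over the learner's randomness, we find a target $h_{l,c}$ on which it fails with probability at least $\frac14\sqrt\delta>\delta$. This is a contradiction, so $n>Lq\mu/4\gtrsim\theta K\ln(1/\delta)$. □

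## Conclusion and future work

Theorems 2 and 3 identify the number of labels needed per unit of VC dimension, up to absolute constants, as

$$R^2+\theta R+\frac{\theta}{\ln\theta}\,K .$$

The upper bound rests on one sampling rule: label nearly unanimous points less often, and weight those labels more.

Within the range of Theorem 3, the two bounds differ only by the additive term $\theta K\ln K$. It matters only when both $\delta>1/K$ and $d<\ln\theta\cdot\ln K$, and then by a factor of $O(\ln\ln(1/\varepsilon))$ at most. We have not determined the exact order in that window, or for $\delta<e^{-d}$.

Our algorithm keeps a weight for each element of a net, whose size can be exponential in $d$. It would be valuable to attain (1), with no logarithmic loss, by an efficient reduction to supervised learning.
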